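# A Short Proof of Fast Kernel Computation on a Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

For an $n$-vertex tree with positive edge weights and structural diameter $S$, Herbster, Pontil and Rojas-Galeano showed that any $m \times m$ Gram matrix of the Laplacian pseudoinverse can be computed in $O(m^2+mS)$ time after an $O(n)$ initialization, counting arithmetic operations at unit cost. We give a short, self-contained proof. A telescoping sum yields a classical formula for the entries in terms of lowest common ancestors. Once the $m$ vertices are sorted in depth-first order, a single pointer moving towards the root finds all the ancestors needed for one row. No effective resistances, visited sets or lowest common ancestor data structure are used. The argument also covers rectangular blocks and online computation, and a small variation reduces the total time to $O(n+m^2)$.

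## 1 Introduction

The pseudoinverse of the graph Laplacian is a standard kernel for predicting the labels of vertices, for example with the perceptron [6]. A learner typically needs this kernel only on the training and test vertices, which may be a small part of the graph. Herbster, Pontil and Rojas-Galeano [7] showed that on a tree such a block can be obtained much faster than the whole matrix. In this paper we give a simpler proof of their result, which is the following.

**Theorem.** *Let $\mathbf T$ be the Laplacian of an $n$-vertex tree with positive edge weights, given by adjacency lists, in which every path has at most $S$ edges. Count arithmetic operations, comparisons and array accesses at unit cost. After one initialization taking $O(n)$ time, the $m\times m$ block of $\mathbf T^+$ indexed by any $m$ vertices can be computed in $O(m^2+mS)$ time. In particular, the total time for one block is $O(n+m^2+mS)$.*

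The proof in [7] goes through effective resistances. It obtains the diagonal of $\mathbf T^+$ from the sums of resistances between each vertex and its descendants and non-descendants. It then computes pairwise resistances by ascents to the root, which leave visited sets and cached values on the tree, and collects the values in a second round of ascents. The time bound depends on an efficient implementation of the visited sets, which is indicated but not spelled out.

A second proof can be assembled from known results. The entries of $\mathbf T^+$ can be written in terms of the *bottleneck matrix* of Kirkland, Neumann and Shader [8, 9]; see also [5, Theorems 2.5 and 2.9] and, for general graphs, [10, Theorem 3.1]. This reduces each entry to a lowest common ancestor query, which takes constant time after linear preprocessing [2, 4]. The resulting bound is stronger than the theorem, but the work has moved into the data structure. The version in [2], for instance, needs an Euler tour, a sparse table of range minima and lookup tables for short blocks. Offline methods are also available (see [1]), as is the folklore method of concatenating lists of vertices from the leaves upwards. Applied directly, these traverse the whole tree for every block.

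Our observation is that the theorem needs none of this machinery. If the $m$ vertices are sorted in depth-first order, then the common ancestors needed for one row of the block occur in order along a single path to the root. The row is therefore obtained by merging that path with the sorted list. This takes one pointer, and nothing is written on the tree.

The ingredients are not new. The formula for the entries is the classical one just cited, of which we include a short derivation. The description of subtrees as intervals of depth-first numbers is standard [12], and climbing to a common ancestor by comparing such numbers is used, for example, in [3]. Our contribution is to combine these into a complete proof with very little bookkeeping.

Section 2 fixes notation, and Section 3 contains the whole proof of the theorem. Section 4 treats rectangular blocks and online computation, both mentioned without proof in [7], and removes $S$ from the total time. We conclude in Section 5.

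## 2 Background

Let the tree have edge set $E$ and edge weights $A_{ij}>0$. Write $\mathbf e_i$ for the $i$-th coordinate vector and $\mathbf 1$ for the all-ones vector. The Laplacian is the symmetric matrix which acts by

$$\mathbf T\mathbf w=\sum_{\{i,j\}\in E}A_{ij}(w_i-w_j)(\mathbf e_i-\mathbf e_j). \tag{2.1}$$

Since $\mathbf w^\top\mathbf T\mathbf w=\sum_{\{i,j\}\in E}A_{ij}(w_i-w_j)^2$ and the tree is connected, the null space of $\mathbf T$ is spanned by $\mathbf 1$. Hence, with $\mathbf P:=\mathbf I-\frac1n\mathbf 1\mathbf 1^\top$, we have $\mathbf T^+\mathbf T=\mathbf P$ and $\mathbf T^+\mathbf P=\mathbf T^+$.

Choose any root, and number the vertices $1,\dots,n$ in the order in which a depth-first search from the root first reaches them. A vertex $k\neq1$ has a parent ${\uparrow}(k)<k$, and we set $\pi_k:=1/A_{k,\uparrow(k)}$. We count every vertex among its own ancestors and descendants. Let $\kappa(k)$ be the number of descendants of $k$. The search numbers these consecutively, starting with $k$, so

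$$u \text{ is a descendant of } k \iff k\le u<k+\kappa(k). \tag{2.2}$$

We write $Q(v)$ for the set of ancestors of $v$ other than the root, and $u\wedge v$ for the lowest common ancestor of $u$ and $v$. Thus $Q(u)\cap Q(v)=Q(u\wedge v)$.

## 3 Computing a Block of the Pseudoinverse

We first derive the formula for a single entry and then show how to evaluate it on a block.

### 3.1 Shared Resistance

Let $\mathbf z_k$ be the indicator vector of the descendants of $k$, and define

$$\mathbf K:=\sum_{k=2}^n\pi_k\,\mathbf z_k\mathbf z_k^\top .$$

The only edge across which $\mathbf z_k$ changes is $\{k,{\uparrow}(k)\}$, so (2.1) gives $\pi_k\mathbf T\mathbf z_k=\mathbf e_k-\mathbf e_{\uparrow(k)}$. Telescoping along the path from $v$ to the root, we get

$$\mathbf T\mathbf K\mathbf e_v=\sum_{k\in Q(v)}\bigl(\mathbf e_k-\mathbf e_{\uparrow(k)}\bigr)=\mathbf e_v-\mathbf e_1 .$$

That is, $\mathbf T\mathbf K=\mathbf I-\mathbf e_1\mathbf 1^\top$. As $\mathbf 1^\top\mathbf P=\mathbf 0$, it follows that $\mathbf T\mathbf K\mathbf P=\mathbf P$, and multiplying on the left by $\mathbf T^+$ gives

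$$\mathbf P\mathbf K\mathbf P=\mathbf T^+. \tag{3.1}$$

Now put

$$d(v):=\sum_{k\in Q(v)}\pi_k,\qquad h(v):=\frac1n\sum_{k\in Q(v)}\pi_k\kappa(k),\qquad \bar h:=\frac1n\sum_{v=1}^n h(v).$$

By the definition of $\mathbf K$, we have $K_{uv}=d(u\wedge v)$, and the mean of row or column $v$ of $\mathbf K$ is $h(v)$. So the $(u,v)$ entry of (3.1) reads

$$T^+_{uv}=d(u\wedge v)-h(u)-h(v)+\bar h. \tag{3.2}$$

### 3.2 Method

**Initialization**

One depth-first search gives the numbering, the parents, the $\pi_k$ and the sizes $\kappa(k)$. Starting from $d(1)=h(1)=0$, we compute for $k=2,\dots,n$

$$d(k)=d({\uparrow}(k))+\pi_k,\qquad h(k)=h({\uparrow}(k))+\pi_k\kappa(k)/n,$$

and then the mean $\bar h$. All of this takes $O(n)$ time.

**Computing an $m\times m$ block**

It remains to find $u\wedge v$ for each pair $u\le v$ of the given vertices. If $c$ is an ancestor of $v$, then $u\le v<c+\kappa(c)$. By (2.2), $c$ is therefore an ancestor of $u$ exactly when $c\le u$. Hence

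$$\text{for } u\le v,\quad u\wedge v \text{ is the first vertex } c\le u \text{ on the ascent from } v \text{ to the root.} \tag{3.3}$$

When $u$ is replaced by a smaller vertex, the vertices already passed on the ascent are still too large, so the ascent can resume where it stopped. This gives the algorithm in Figure 1.

```
1.  sort the given vertices so that v_1 < ... < v_m
2.  for i = 1, ..., m do
3.      c = v_i
4.      for j = i, i-1, ..., 1 do
5.          while c > v_j do c = ↑(c)
6.          M[i,j] = M[j,i] = d(c) - h(v_i) - h(v_j) + h̄
```

*Figure 1: Computing the block $M[i,j]=T^+_{v_iv_j}$.*

The loop in line 5 stops at the root at the latest, since $1\le v_j$. When it stops we have $c\le v_j$, and every vertex passed since line 3 exceeds $v_j$. Thus $c=v_j\wedge v_i$ by (3.3), and line 6 is correct by (3.2).

For each $i$ the pointer $c$ moves up a single path, so it takes at most $S$ steps altogether, and $j$ takes at most $m$ values. Lines 2–6 therefore take $O(m^2+mS)$ time. Sorting by insertion takes $O(m^2)$ time, as does returning the rows and columns to their original order. The stored values are never modified, so one initialization serves any number of blocks. This proves the theorem. $\square$

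## 4 Extensions

We keep the assumptions of the theorem and the initialization of Section 3.2.

**Rectangular blocks and online computation**

Given a sorted list $U$ of $\ell$ vertices and any vertex $v$, we can compute $T^+_{uv}$ for all $u\in U$ in $O(\ell+S)$ time. The vertices $u\le v$ are handled in decreasing order, as in Figure 1. For $u>v$, (2.2) shows that an ancestor $c$ of $v$ is an ancestor of $u$ exactly when $u<c+\kappa(c)$. We therefore restart at $c=v$, take these $u$ in increasing order, and ascend while $c+\kappa(c)\le u$. A vertex passed for one $u$ would also be passed for every larger $u$, so again a single ascent suffices.

For a $p\times\ell$ block we may assume $\ell\le p$, since $\mathbf T^+$ is symmetric. We sort the $\ell$ column vertices and compute the $p$ rows in turn. This takes $O(\ell^2+p(\ell+S))$ time, which is $O(p\ell+(p+\ell)S)$.

In the online setting we keep the vertices seen so far in a sorted list. Inserting the $t$-th vertex and computing its kernel values with all vertices in the list takes $O(t+S)$ time. The first $m$ rounds thus take $O(m^2+mS)$ time.

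**Removing the diameter**

For vertices $t\le u\le v$ we have

$$K_{tv}=\min(K_{tu},K_{uv}), \tag{4.1}$$

which is the tree form of the familiar rule for longest common prefixes of sorted strings [11]. Indeed, by (2.2) every common ancestor of $t$ and $v$ is an ancestor of $u$, so $Q(t\wedge v)=Q(t\wedge u)\cap Q(u\wedge v)$. The two sets on the right are initial segments of the path from the root to $u$, so one contains the other. As all $\pi_k$ are positive, (4.1) follows.

In row $i$ we have $K_{v_iv_i}=d(v_i)$, and for $i\ge2$ we now ascend only to find $K_{v_{i-1}v_i}$. The entries $K_{v_jv_i}$ with $j<i-1$ follow from the previous row by (4.1) with $u=v_{i-1}$. Equation (3.2) then converts the block of $\mathbf K$ to the block of $\mathbf T^+$.

The ascent in row $i$ steps only from vertices $c$ with $v_{i-1}<c\le v_i$. These ranges are disjoint for different $i$, so there are at most $\min(n,mS)$ steps in all. A block therefore takes $O(m^2+\min(n,mS))$ time, or $O(n+m^2)$ including the initialization. This total is proportional to the size of the input and output. It also follows from the known results discussed in the introduction, but here it requires no data structure.

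## 5 Conclusions

We have proved the $O(n)$ initialization and $O(m^2+mS)$ block bounds of [7] from two elementary facts. The pseudoinverse of a tree Laplacian is the centered matrix of shared resistances to the root, and in depth-first order a row of that matrix can be read off during one ascent. The same facts give rectangular blocks, online computation and a total time of $O(n+m^2)$ for a square block. Since the kernel computed is exactly that of [7], the method can be substituted directly in their prediction algorithm.
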